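# KNOWLEDGE GRAPH EMBEDDING: GENERALIZATION BOUNDS WITH EXACT CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the number of errors made in completing a knowledge graph with an embedding model that has $p$ parameters, when each fact is missing with probability at most $\delta$. For a $K$-Lipschitz scoring function on a domain of diameter $D$ and any $\varepsilon>0$, a likelihood-weighted average of embeddings makes at most $(e^{\varepsilon}KL^*+p\ln(1+12KD/\varepsilon))/\lambda(\delta)$ errors in expectation. Here $KL^*$ is the approximation error of the model and $\lambda(\delta)=\int_\delta^1 s^{-2}\ln(1+s)\,ds$. No method can improve the factor $1/\lambda(\delta)$ on either term. We also show that maximum likelihood loses a factor logarithmic in the size of the graph in the worst case. It avoids this loss for multilinear and Euclidean-distance scoring functions, even on unbounded domains.

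## 1 INTRODUCTION

A knowledge graph stores facts as triples such as $(Prague, CapitalOf, Czechia)$. Large knowledge graphs are incomplete, and embedding methods try to recover the absent facts from learned vector representations of objects and relations. The learner sees one graph and no negative examples.

Kuželka & Wang (2019) analyzed this task when every fact of a ground-truth graph $\mathcal G^*$ is missing independently with probability $\delta$. Let $\mathcal O$ and $\mathcal R$ be the sets of objects and relations. Suppose that the scoring function is $K$-Lipschitz and bounded by $M$ on a $d$-dimensional domain of diameter $D$. Their main result (their Theorem 4) bounds the set $\mathcal F$ of triples that the maximum-likelihood embedding predicts incorrectly. With the best threshold it reads

$$
\mathbb E|\mathcal F|\le \frac{C}{(1-\delta)^2}\Big(|\mathcal O||\mathcal R|+M\sqrt{|\mathcal G^*|\,d\,|\mathcal O||\mathcal R|\ln(4eDK|\mathcal O|\sqrt d)}+KL^*\Big). \tag{1}
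$$

Here $KL^*$ is the smallest Kullback-Leibler divergence from the data-generating distribution to the model. We write it as an additive term, which is the form their proof gives.

Later work on related models obtained fast rates (Wang, Tang & Liu, 2020; Coudray et al., 2022; Liu, Cai & Li, 2024). Those bounds are proportional to the dimension of the model times a logarithm of the sample size. The accompanying lower bounds lack the logarithm, and the optimal constants are not identified.

**Main Technical Contributions** Let $p=d(|\mathcal O|+|\mathcal R|)$ be the number of parameters and let

$$
\lambda=\lambda(\delta)=\frac{1+\delta}{\delta}\ln(1+\delta)-\ln(4\delta)=\int_\delta^1\frac{\ln(1+s)}{s^2}\,ds .
$$

Our main result (Theorem 2) is that averaging embeddings by their likelihood gives

$$
\mathbb E|\mathcal F|\le\frac{e^{\varepsilon}KL^*+p\ln(1+12KD/\varepsilon)}{\lambda(\delta)}. \tag{2}
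$$

The estimation term contains neither $M$, nor $|\mathcal G^*|$, nor $\ln|\mathcal O|$. The bound also allows every fact its own unknown probability of being missing, up to $\delta$. Both leading constants are exact (Theorem 4). Theorem 3 replaces $KL^*$ by the number of margin errors of the best embedding.

The change from maximizing to averaging matters. For the maximum-likelihood embedding we improve the estimation term of (1) to order $p\ln|\mathcal O|$, and we prove that this logarithm is unavoidable under the assumptions of (1). For scoring functions such as those of SimplE, ComplEx and TransE, we remove the logarithm together with all boundedness assumptions (Theorems 5 and 6).

## 2 PRELIMINARIES

### 2.1 KNOWLEDGE GRAPHS

A knowledge graph is a subset of $\mathcal T=\mathcal O\times\mathcal R\times\mathcal O$. We fix an arbitrary order on $\mathcal T$.

### 2.2 KNOWLEDGE GRAPH EMBEDDING

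An embedding $\mathbb X\in\mathcal X^{|\mathcal O|+|\mathcal R|}$ assigns a vector from a domain $\mathcal X\subseteq\mathbb R^d$ to each object and relation. A scoring function $\psi$ gives the triple $\tau=(h,r,t)$ the score $\psi_\tau(\mathbb X)=\psi(\mathbf x_h,\mathbf x_r,\mathbf x_t)$. Under the *KG-distribution* $P_{\mathbb X}$, triples are present independently with probabilities $\sigma(\psi_\tau(\mathbb X))$, where $\sigma(z)=1/(1+e^{-z})$.

**Assumption 1.** *The domain $\mathcal X$ has diameter at most $D$, and on $\mathcal X^3$*

$$|\psi(\mathbf x_h,\mathbf x_r,\mathbf x_t)-\psi(\mathbf x'_h,\mathbf x'_r,\mathbf x'_t)|\le K(\|\mathbf x_h-\mathbf x_h'\|+\|\mathbf x_r-\mathbf x_r'\|+\|\mathbf x_t-\mathbf x_t'\|).$$

Under this assumption, let $\mathcal N_\varepsilon$ be the set of embeddings with all vectors in a fixed maximal $\varepsilon/(6K)$-separated subset of $\mathcal X$. The usual volume comparison gives

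$$
\ln|\mathcal N_\varepsilon|\le p\ln(1+12KD/\varepsilon). \tag{3}
$$

Every $\mathbb X$ has a *neighbor* $\mathbb X'\in\mathcal N_\varepsilon$ with $|\psi_\tau(\mathbb X)-\psi_\tau(\mathbb X')|\le\varepsilon/2$ for all $\tau$.

**Note on notation.** For $z\in[0,1]$ we write $z[1]=z$ and $z[0]=1-z$. The divergence between Bernoulli distributions is $kl(\cdot,\cdot)$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 3 LEARNING SETTING

Fix $\delta\in(0,1)$ and put $q=1-\delta$ and $\theta=\ln(q/\delta)$, so that $\sigma(\theta)=q$.

**Definition 1** (Data-generating distribution). *The observed graph $\mathcal G$ contains each $\tau\in\mathcal G^*$ independently with an unknown probability $q_\tau\ge q$, and it contains no other triples. Its distribution is $P$. Triples are* missing completely at random *(MCAR) if $q_\tau=q$ for all $\tau\in\mathcal G^*$.*

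Write $Y_\tau=\mathbb 1(\tau\in\mathcal G)$, $a_\tau=q\,\mathbb 1(\tau\in\mathcal G^*)$ and $KL^*=\inf_{\mathbb X}KL(P\|P_{\mathbb X})$. A *completion method* maps $\mathcal G$ to a predicted graph, possibly at random. The set $\mathcal F$ is the symmetric difference of the predicted graph and $\mathcal G^*$.

Since $s\ln2\le\ln(1+s)\le s$ on $[0,1]$, we have

$$
q\ln2\ \le\ \ln 2\cdot\ln(1/\delta)\ \le\ \lambda\ \le\ \ln(1/\delta). \tag{4}
$$

## 4 INTUITION AND SKETCH OF THE ARGUMENT

Suppose that a triple is true with prior probability $1/(1+\delta)$. If it is unobserved, it is then equally likely to be true or false. Every method errs on it with probability at least $\delta/(1+\delta)$, while $Y_\tau$ carries $\delta\lambda/(1+\delta)$ nats of information about it. So one error corresponds to $\lambda$ nats.

We first give a rounding rule for which an expected error always costs at least $\lambda$ nats of divergence. This rule takes the place of Pinsker's inequality in the earlier analysis. We then bound the divergence by averaging over $\mathcal N_\varepsilon$. Ordinarily the net would have to become finer as the graph grows, which produces $\ln|\mathcal O|$. We avoid this by rounding scores upward and capping them at $\theta$. True triples then lose nothing, and the loss on false triples grows by a factor of at most $e^\varepsilon$.

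For the lower bound, each object stores a word of a random code whose rate is slightly too high for decoding. Every bit of that word then behaves like the ambiguous triple above.

## 5 A SHARP REPLACEMENT FOR PINSKER'S INEQUALITY

**Definition 2** (Rounding). *A* forecast *is a family of numbers $Q_\tau\in[0,q]$ in which $Q_\tau$ depends only on the* past *$(Y_{\tau'})_{\tau'<\tau}$. Its* rounding *contains every observed triple, and it contains each unobserved triple $\tau$ with probability $\min\{1,-\ln(1-Q_\tau)/\lambda\}$.*

**Theorem 1.** *The rounding of any forecast satisfies, for every $\tau$,*

$$
\lambda\,\Pr[\tau\in\mathcal F\mid\text{past}]\le\mathbb E\Big[\ln\frac{a_\tau[Y_\tau]}{Q_\tau[Y_\tau]}\,\Big|\,\text{past}\Big].
$$

*In particular, under MCAR, $\mathbb E|\mathcal F|\le KL(P\|Q)/\lambda$, where $Q$ is the distribution on graphs with conditional probabilities $Q_\tau$.*

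## 6 PUTTING THE PIECES TOGETHER

**Definition 3** (Averaging). *Let $\mathcal B$ be a finite list of vectors $b\in[0,q]^{\mathcal T}$ and let $\beta\in[0,1/2]$. Start with weights $w(b)=1/|\mathcal B|$ and visit the triples in order. At $\tau$, set $Q_\tau=\sum_b w(b)b_\tau$ and then multiply each $w(b)$ by*

$$
m_\tau(b)=\beta+(1-\beta)\frac{b_\tau[Y_\tau]}{Q_\tau[Y_\tau]},
$$

*with $m_\tau(b)=1$ if $Q_\tau[Y_\tau]=0$. Output the rounding of this forecast.*

For $\beta=0$ the weights are proportional to the likelihood of the past. For $\beta>0$ this is the Soft-Bayes update of Orseau, Lattimore & Legg (2017). We can now state the main result.

**Theorem 2.** *Suppose that Assumption 1 holds and let $\varepsilon>0$. Run the averaging method with $\beta=0$ and the vectors*

$$b_\tau=\min\{q,\ \sigma(\psi_\tau(\mathbb X')+\varepsilon/2)\},\qquad \mathbb X'\in\mathcal N_\varepsilon .$$

*Then, for every $\mathcal G^*$ and all $q_\tau\ge 1-\delta$,*

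$$
\mathbb E|\mathcal F|\le\frac{e^{\varepsilon}KL^*+p\ln(1+12KD/\varepsilon)}{\lambda(\delta)} .
$$

## 7 THE REALIZABLE CASE

An embedding can separate true from false triples perfectly while $KL^*$ is of order $|\mathcal T|$. We therefore also measure approximation by counting errors.

**Definition 4** (Margin error). *For $s\in\mathbb R$ and $\eta>0$, let*

$$\mathrm{err}(s,\eta)=\min_{\mathbb X}\Big(|\{\tau\in\mathcal G^*:\psi_\tau(\mathbb X)<s+\eta\}|+|\{\tau\notin\mathcal G^*:\psi_\tau(\mathbb X)>s-\eta\}|\Big).$$

**Theorem 3.** *Suppose that Assumption 1 holds. Run the averaging method with the vectors $b_\tau=q\,\mathbb 1(\psi_\tau(\mathbb X')\ge s)$, $\mathbb X'\in\mathcal N_\eta$. If $\mathrm{err}(s,\eta)=0$ and $\beta=0$, then*

$$
\mathbb E|\mathcal F|\le\frac{p\ln(1+12KD/\eta)}{\lambda(\delta)} .
$$

*In general, if $0<\beta\le1/2$ and all $q_\tau$ lie in an interval $[q,\bar q]$, then*

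$$
\mathbb E|\mathcal F|\le\frac{p\ln(1+12KD/\eta)}{(1-\beta)\lambda(\delta)}+\frac{6\bar q}{q}\ln\frac1\beta\cdot\mathrm{err}(s,\eta).
$$

Kuželka & Wang call a problem *$\gamma$-realizable* if every maximizer of the expected log-likelihood gives true triples probability at least $1-\gamma$ and false triples probability at most $\gamma$. For $\gamma<1/2$ this implies $\mathrm{err}(0,\eta)=0$ with $\eta=\ln((1-\gamma)/\gamma)$, so Theorem 3 applies. Their Theorem 6 asserts that maximum likelihood needs no approximation term in this case either. As stated, that assertion fails.

**Example 1.** With this $\eta$, take $\mathcal X=\{-\eta,\eta\}$, $\psi=x_r$, one relation, $|\mathcal O|$ odd, $\mathcal G^*=\mathcal T$, and MCAR with $\delta<1/2$. The log-likelihood of $x_r=\eta$ minus that of $x_r=-\eta$ equals $\eta(2|\mathcal G|-|\mathcal T|)$. Its mean is positive, so the problem is $\gamma$-realizable. For $\delta$ close enough to $1/2$ the difference is negative with probability at least $1/3$, and the threshold $1/2$ then misclassifies every triple. The asserted bound on the error fraction does not depend on $\delta$ and tends to zero as $|\mathcal O|$ grows.

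## 8 THE CONSTANTS ARE EXACT

**Theorem 4.** *Assume MCAR and fix $\delta$ and $d$. Completion methods may know $\psi$, $\mathcal X$ and $\delta$.*

1. *There are a constant scoring function and a number $c_\delta>0$ such that, for all $\mathcal O$ and $\mathcal R$, every method has a ground-truth graph with $KL^*\ge c_\delta|\mathcal T|$ and $\mathbb E|\mathcal F|\ge KL^*/\lambda(\delta)$.*
2. *Let $\zeta>0$. If $KD$ is large enough, there are $\mathcal X$ and $\psi$ satisfying Assumption 1, and a number $s$, with the following property. For all sufficiently large $|\mathcal O|$ and all $|\mathcal R|$, every method has a ground-truth graph with $KL^*\le\zeta p$, $\mathrm{err}(s,1)=0$ and*
$$\mathbb E|\mathcal F|\ge(1-\zeta)\,\frac{p\ln(KD)}{\lambda(\delta)} .$$

Thus the factor $1/\lambda$ cannot be lowered on either term of (2), even at the price of a larger constant on the other. After rescaling $\psi$, Theorems 3 and 4 also give the minimax number of errors in the realizable case, for the worst scoring function. It is $(1+o(1))\,p\ln(KD/\eta)/\lambda(\delta)$, as first $|\mathcal O|$ and then $KD/\eta$ tend to infinity.

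## 9 GENERALIZATION BOUNDS FOR MAXIMUM LIKELIHOOD

We return to the estimator in (1) and assume MCAR. Let $\widehat{\mathbb X}$ maximize $\ln P_{\mathbb X}(\mathcal G)$ up to an additive error $\xi\ge0$. A triple is predicted as true if $\sigma(\psi_\tau(\widehat{\mathbb X}))\ge t$, where $t\in(0,q)$.

**Definition 5** (Algebraic scoring function). *We call $\psi$* algebraic of degree $k\ge1$ *if $\psi=f$ or $\psi=b_0-\sqrt f$. Here $b_0$ is a constant and $f$ is a polynomial of degree at most $k$, nonnegative in the second case.*

**Theorem 5.** *The maximum-likelihood embedding satisfies*

$$
\mathbb E|\mathcal F|\le\max\Big\{\frac1t,\frac1{(\sqrt q-\sqrt t)^2}\Big\}\,(KL^*+\xi+\Gamma),
$$

*where one may take*

1. *$\Gamma=2p+2p\ln(1+6KDq|\mathcal G^*|/p)$ under Assumption 1;*
2. *$\Gamma=Cp\ln(2k)\ln\frac1{\delta(1-\delta)}$ if $\psi$ is algebraic of degree $k$, for any domain $\mathcal X\subseteq\mathbb R^d$.*

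For $t=q/4$ the leading factor is $4/(1-\delta)$. Part 1 follows from a classical likelihood argument. Part 2 needs a packing bound that remains valid when some scores are arbitrarily large (Lemma 10). The next theorem shows that the difference between the two parts is real.

**Theorem 6.** *Let $\delta=1/2$, $d=3$, $|\mathcal R|=1$, $\xi=0$ and $t\ge1/8$. For every sufficiently large $n=|\mathcal O|$ there are $\mathcal X$, $\psi$ and $\mathcal G^*$ with $K=2$, $D=6$, $|\psi|\le2$ and $KL^*=0$ for which the maximum-likelihood embedding has $\mathbb E|\mathcal F|\ge c\,n\ln n$.*

On these instances Theorem 2 gives $O(n)$ errors.

## 10 CONSEQUENCES FOR EXISTING KGE METHODS

### 10.1 SCORING FUNCTIONS

Theorems 2 and 3 cover every scoring function covered by (1). RESCAL, DistMult, ComplEx, HolE and SimplE are algebraic of degree 3. With the Euclidean norm, TransE and RotatE are algebraic of degrees 2 and 4. For all of them and fixed $\delta$, exact minimization of the log-loss makes $O(p+KL^*)$ errors in expectation, with no restriction on the norms of the vectors.

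### 10.2 A NUMERICAL EXAMPLE

Kuželka & Wang illustrate their realizable bound on SimplE with $d=3$, $K=\frac{\sqrt6}2\ln^210$, $D=\ln100$, $M=\ln^310$, $\gamma=0.01$, one relation and $|\mathcal G^*|=|\mathcal O|\ln^2|\mathcal O|$. For $|\mathcal O|=10^6$ there are about 191 true triples per object, and their formula allows about 3800 errors per object. For $\delta=0.1$ we have $\lambda\approx1.96$, and Theorem 3 gives fewer than 7 errors per object.

## 11 RELATED WORK

The closest later result is that of Wang, Tang & Liu (2020). They study a correctly specified Lipschitz model on a compact domain, with $n$ labeled triples observed on average. They bound the average divergence of maximum likelihood by $O((p/n)\ln(n/p))$ and give a lower bound of order $p/n$. Liu, Cai & Li (2024) prove least-squares oracle inequalities in terms of pseudo-dimension, with the same logarithm. Lee, Hwang & Whang (2024) give PAC-Bayesian bounds.

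For positive and unlabeled data, Hsieh, Natarajan & Dhillon (2015) treat matrix completion. Coudray et al. (2022) obtain rates for VC classes that are optimal up to a logarithm, assuming that the labeling probabilities of the observed positives are known.

Bounding divergence through a mixture over a net is standard (Yang & Barron, 1999). Mistake bounds proportional to the logarithm of the size of a finite class are known for online learning with noisy labels (Ben-David, Pál & Shalev-Shwartz, 2009). Theorems 1–4 add the exact constant $\lambda(\delta)$, the rounding rule that attains it, and the use of a net whose scale does not depend on the graph. Our lower bound uses the soft-covering argument of Wyner (1975) and Han & Verdú (1993).

Part 1 of Theorem 5 follows the method of Wong & Shen (1995) and Zhang (2006). Part 2 uses offset symmetrization (Liang, Rakhlin & Sridharan, 2015). Its packing lemma combines Dudley's random extraction with a dimension count in the spirit of Rónyai, Babai & Ganapathy (2001) and Barvinok (2002). Zhang & Kileel (2023; 2025) study covering numbers and norming sets of polynomial images without the clipping that we need. Chardon, Pathak & Zhivotovskiy (2026) show that when the true probabilities are unrestricted, the likelihood ratio carries a logarithmic factor even in linear logistic regression.

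## 12 CONCLUSIONS

For Lipschitz scoring functions, the worst-case cost of completion is $1/\lambda(\delta)$ errors for each nat of approximation error or model complexity. Averaging attains this cost. Maximum likelihood can lose a logarithmic factor, although not for algebraic scoring functions.

These results are statistical: we give no efficient implementation of the averaging method. The constants are exact for the worst scoring function, and particular models may admit smaller ones.

## A USEFUL INEQUALITIES

The following two known results are used only for part 2 of Theorem 5.

**Lemma 7** (Warren's bound; see Goldberg & Jerrum, 1995). *For $m\ge p$, any $m$ polynomials of degree at most $k$ on $\mathbb R^p$ realize at most $(8ekm/p)^p$ sign vectors in $\{-1,0,1\}^m$.*

**Lemma 8** (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6). *Let $W\ni0$ lie in the Euclidean ball of radius $r$ around $0$ and have covering numbers $N(W,\rho)$. Suppose that $Z_0=0$ and that each $Z_w-Z_{w'}$ is centered with sub-Gaussian norm at most $C\|w-w'\|$. Then, with probability at least $1-2e^{-y}$,*

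$$\sup_{w\in W}Z_w\le C\Big(\int_0^r\sqrt{\ln N(W,\rho)}\,d\rho+r\sqrt y\Big).$$

## B PROOF OF THEOREM 1

The function

$$kl(q,z)+\delta\,kl(0,z)=q\ln q+\delta\ln\delta-q\ln z-2\delta\ln(1-z)$$

is minimized at $z_0=q/(1+\delta)$. Its value there is $(1+\delta)\ln(1+\delta)-\delta\ln(4\delta)$. Hence

$$
kl(q,z)+\delta\,kl(0,z)\ge\delta\lambda,\quad\text{with equality at }z=z_0. \tag{5}
$$

Condition on the past and put $r=\min\{1,kl(0,Q_\tau)/\lambda\}$.

If $\tau\notin\mathcal G^*$, the error probability is $r$, and the right-hand side in the theorem equals $kl(0,Q_\tau)\ge\lambda r$.

If $\tau\in\mathcal G^*$, the error probability is $(1-q_\tau)(1-r)\le\delta(1-r)$. By (5) this is at most $kl(q,Q_\tau)/\lambda$. Since $Q_\tau\le q\le q_\tau$,

$$
kl(q,Q_\tau)\le q_\tau\ln\frac q{Q_\tau}+(1-q_\tau)\ln\frac{1-q}{1-Q_\tau},
$$

and the last expression is the right-hand side in the theorem.

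Under MCAR we have $P(\mathcal G)=\prod_\tau a_\tau[Y_\tau]$. Taking expectations and summing over $\tau$ gives the second claim. $\square$

## C PROOF OF THEOREM 2

The update in Definition 3 keeps the total weight equal to one. So for every $\beta$ and every $b\in\mathcal B$,

$$
\sum_\tau\ln m_\tau(b)\le\ln|\mathcal B|. \tag{6}
$$

Fix $\mathbb X$, write $\psi_\tau=\psi_\tau(\mathbb X)$, and let $b$ be the vector built from its neighbor. Then

$$\min\{q,\sigma(\psi_\tau)\}\le b_\tau\le\sigma(\psi_\tau+\varepsilon).$$

Theorem 1 and (6), with $\beta=0$, give

$$
\lambda\,\mathbb E|\mathcal F|\le\ln|\mathcal N_\varepsilon|+\sum_\tau\mathbb E\ln\frac{a_\tau[Y_\tau]}{b_\tau[Y_\tau]} .
$$

We bound the summands in three cases.

- If $\tau\in\mathcal G^*$ and $b_\tau=q$, the summand is zero.
- If $\tau\in\mathcal G^*$ and $b_\tau<q$, then $\sigma(\psi_\tau)\le b_\tau\le q_\tau$. The summand is $kl(q_\tau,b_\tau)-kl(q_\tau,q)\le kl(q_\tau,\sigma(\psi_\tau))$.
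- If $\tau\notin\mathcal G^*$, Bernoulli's inequality bounds the summand by $\ln(1+e^{\varepsilon}e^{\psi_\tau})\le e^\varepsilon\ln(1+e^{\psi_\tau})=e^\varepsilon kl(0,\sigma(\psi_\tau))$.

The sum is therefore at most $e^\varepsilon KL(P\|P_{\mathbb X})$. Take the infimum over $\mathbb X$ and apply (3). $\square$

## D PROOF OF THEOREM 3

Let $b$ be built from the neighbor of an embedding that attains $\mathrm{err}(s,\eta)$. Then $b_\tau=a_\tau$ outside a deterministic set $E$ with $|E|\le\mathrm{err}(s,\eta)$. In both cases of the theorem the weight of $b$ stays positive.

For $\tau\notin E$, concavity of the logarithm and Theorem 1 give

$$\mathbb E\ln m_\tau(b)\ge(1-\beta)\,\mathbb E\ln\frac{a_\tau[Y_\tau]}{Q_\tau[Y_\tau]}\ge(1-\beta)\lambda\Pr[\tau\in\mathcal F].$$

Together with (3) and (6), this proves the first claim.

For $\tau\in E\setminus\mathcal G^*$ we have $b_\tau=q$ and $Y_\tau=0$, so $m_\tau(b)\ge\delta$. For $\tau\in E\cap\mathcal G^*$ we have $b_\tau=0$, so $m_\tau(b)\ge\beta^{Y_\tau}$. Counting every triple of $E$ as an error, we obtain from (6)

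$$
\mathbb E|\mathcal F|\le|E|+\frac{\ln|\mathcal N_\eta|+|E|\max\{\ln(1/\delta),\ \bar q\ln(1/\beta)\}}{(1-\beta)\lambda}.
$$

Put $x=(\bar q/q)\ln(1/\beta)\ge\ln2$. By (4), the coefficient of $|E|$ is at most $1+2\max\{1,x\}/\ln2\le6x$. $\square$

## E PROOF OF THEOREM 4

Put $\alpha=1/(1+\delta)$. Consider a Bernoulli$(\alpha)$ bit sent through the channel that turns a one into a zero with probability $\delta$. The optimal error probability for recovering the bit is $\min\{\alpha\delta,1-\alpha\}=\alpha\delta$. The output is Bernoulli$(z_0)$, so by (5) the mutual information is

$$I=\alpha\,kl(q,z_0)+(1-\alpha)\,kl(0,z_0)=\alpha\delta\lambda .$$

*Proof of part 1.* Let $\sigma(\psi)\equiv z_0$, and put each triple into $\mathcal G^*$ independently with probability $\alpha$. On average over $\mathcal G^*$, every method makes at least $\alpha\delta|\mathcal T|$ errors, and $KL^*$ has mean $I|\mathcal T|$. Hence some $\mathcal G^*$ has $\mathbb E|\mathcal F|\ge KL^*/\lambda$. Every $\mathcal G^*$ has $KL^*\ge|\mathcal T|\min\{kl(q,z_0),kl(0,z_0)\}$. $\square$

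**Lemma 9.** *Let $\nu\in(0,1)$, let $J$ be sufficiently large and put $m=\lfloor(1-\nu)\ln J/I\rfloor$. There are words $c_1,\dots,c_J\in\{0,1\}^m$ with the following property. If a uniformly chosen word is sent through the channel, every estimator gets at least $(1-\nu)\alpha\delta m$ bits wrong in expectation.*

*Proof.* Draw all bits of all words independently from Bernoulli$(\alpha)$. Let $W(y|c)$ be the probability of output $y$ given the word $c$, and let $\overline W(y)=\mathbb E\,W(y|c_1)$. For a given list, the optimal error probability for bit $i$ is $\sum_y\min_{v\in\{0,1\}}f_v(y)$, where

$$f_v(y)=\frac1J\sum_j\mathbb 1(c_{j,i}=v)\,W(y|c_j).$$

By independence of the bits, $\sum_y\min_v\mathbb Ef_v(y)=\alpha\delta$. It therefore suffices to show that $\sum_{v,y}\mathbb E|f_v(y)-\mathbb Ef_v(y)|\to0$, uniformly in $i$.

Split each summand of $f_v(y)$ according to whether $W(y|c_j)\le J^{1-\nu/2}\,\overline W(y)$. The part where this holds has variance at most $J^{-\nu/2}\,\overline W(y)^2$, so it contributes at most $2J^{-\nu/4}$ in total. The other part contributes at most

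$$2\Pr\big[\ln(W(Y|c_1)/\overline W(Y))>(1-\nu/2)\ln J\big],$$

where $Y$ is the output for $c_1$. The logarithm is a sum of $m$ bounded i.i.d. terms with mean $I$, so this probability tends to zero. Summing over $i$, we may fix a list that is at least as hard as the average one. $\square$

*Proof of part 2.* Let $A=\ln(KD)$, and let $\mathcal X$ be a grid of spacing $A/K$ in a cube of side $D/\sqrt d$. Every function from $\mathcal X^3$ to $\{\theta-A,\theta\}$ satisfies Assumption 1. Put $J=\lfloor|\mathcal X|/2\rfloor$, so that $\ln J=(1-o(1))\,d\ln(KD)$ as $KD\to\infty$.

Take the words of Lemma 9 and distinct points $\mathbf y_1,\dots,\mathbf y_J,\mathbf z_0,\dots,\mathbf z_m\in\mathcal X$. Define

$$\psi(\mathbf y_j,\mathbf z_0,\mathbf z_i)=\psi(\mathbf z_1,\mathbf y_j,\mathbf z_i)=\theta-A\quad\text{if }1\le i\le m\text{ and }c_{j,i}=0,$$

and let $\psi=\theta$ elsewhere. Embed objects $o_1,\dots,o_m$ at $\mathbf z_1,\dots,\mathbf z_m$ and one relation $r_0$ at $\mathbf z_0$. Embed every other object and relation at an independent, uniformly chosen $\mathbf y_j$. Let $\mathcal G^*$ consist of the triples with score $\theta$.

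For large $KD$, every such graph has $\mathrm{err}(\theta-A/2,1)=0$ and

$$KL^*\le(|\mathcal O|+|\mathcal R|)\,m\,e^{\theta-A}\le\zeta p .$$

A randomly embedded object $h$ writes its word on the triples $(h,r_0,o_i)$, and a randomly embedded relation $r$ writes its word on the triples $(o_1,r,o_i)$. These blocks are disjoint and independent, and all other triples are true. By Lemma 9, every method makes on average at least

$$(|\mathcal O|+|\mathcal R|-m-1)(1-\nu)\alpha\delta m$$

errors. We have $\alpha\delta m\ge(1-\nu)\ln J/\lambda-1$. The claim follows by taking $\nu$ small, then $KD$ large, and then $|\mathcal O|$ large. $\square$

## F PROOF OF THEOREM 5

### F.1 REDUCTION TO A LIKELIHOOD RATIO

Put $u_\tau=\psi_\tau(\mathbb X)-\theta$ and

$$
\ell(z,y)=\ln\frac{\sigma(\theta+z)[y]}{q[y]}=yz-\ln(1-q+qe^z),\qquad\Lambda=\sup_{\mathbb X}\sum_{\tau\in\mathcal G^*}\ell(u_\tau/2,Y_\tau).
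$$

For $\pi=\sigma(\theta+u)$, direct calculation gives

$$
2\ell(u/2,y)-\ell(u,y)=-2\ln\big(\sqrt{q\pi}+\sqrt{(1-q)(1-\pi)}\big)\ge(\sqrt q-\sqrt\pi)^2 .
$$

With $\pi_\tau=\sigma(\psi_\tau(\mathbb X))$, it follows that

$$
\ln\frac{P_{\mathbb X}(\mathcal G)}{P(\mathcal G)}\le2\Lambda-\sum_{\tau\in\mathcal G^*}(\sqrt q-\sqrt{\pi_\tau})^2-\sum_{\tau\notin\mathcal G^*}\pi_\tau .
$$

A false negative adds at least $(\sqrt q-\sqrt t)^2$ to the first sum, and a false positive adds at least $t$ to the second. At $\mathbb X=\widehat{\mathbb X}$ the left-hand side has expectation at least $-KL^*-\xi$. It remains to prove $2\,\mathbb E\Lambda\le\Gamma$, and we may assume $\mathcal G^*\neq\emptyset$.

### F.2 LIPSCHITZ SCORING FUNCTIONS

For the neighbor $\mathbb X'\in\mathcal N_\varepsilon$ of $\mathbb X$, put $z_\tau=(\psi_\tau(\mathbb X')-\theta-\varepsilon/2)/2$. Then $z_\tau\le u_\tau/2\le z_\tau+\varepsilon/2$, so $\ell(u_\tau/2,y)\le\ell(z_\tau,y)+\varepsilon y/2$. For each fixed $\mathbb X'$ we have $\mathbb E\exp\sum_{\tau\in\mathcal G^*}\ell(z_\tau,Y_\tau)=1$. Jensen's inequality now gives

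$$\mathbb E\Lambda\le\ln|\mathcal N_\varepsilon|+\varepsilon q|\mathcal G^*|/2 .$$

The choice $\varepsilon=2p/(q|\mathcal G^*|)$ proves part 1.

### F.3 ALGEBRAIC SCORING FUNCTIONS

The point of the next lemma is that its bound does not depend on the scale $s$.

**Lemma 10.** *Let $\mu$ be a probability measure and let $(G_\omega)$ be a measurable family of polynomials of degree at most $k$ on $\mathbb R^p$. Put $A(x)=\{\omega:G_\omega(x)>1\}$. Let $s>0$ and $0<\varepsilon\le1$. Suppose that $x_1,\dots,x_J$ satisfy*

$$\int\min\{1,|G_\omega(x_i)|\}\,d\mu\le s\quad\text{for all }i,\qquad\mu(A(x_i)\triangle A(x_{i'}))\ge\varepsilon s\quad\text{for }i\ne i'.$$

*Then $\ln J\le Cp\ln(2k/\varepsilon)$.*

*Proof.* We may assume $J\ge2$ and $s\le1$. Put

$$n=\lceil4\ln(2J)/(\varepsilon s)\rceil,\qquad m=p+\lfloor10\ln(2J)/\varepsilon\rfloor .$$

Draw $\omega_1,\dots,\omega_n$ independently from $\mu$ and write $G_j=G_{\omega_j}$. Given these draws, let $\nu_i$ be the law of the following pair $(T,T')$. The set $T$ contains each $j\le n$ independently with probability $|G_j(x_i)|/(1+|G_j(x_i)|)$, and $T'=\{j\in T:G_j(x_i)>1\}$. We bound

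$$\Sigma=\sum_{(T,T'):\,|T|\le m}\max_i\nu_i(T,T')$$

from both sides.

*Lower bound.* For nonnegative numbers, $\max_i\nu_i\ge\sum_i\nu_i-\sum_{i<i'}\sqrt{\nu_i\nu_{i'}}$. Averaged over the draws, $|T|$ has mean at most $ns\le m/2$ under each $\nu_i$. So $|T|\le m$ has averaged probability at least $1/2$.

Each $\nu_i$ is a product over $j$. If $\omega_j\in A(x_i)\triangle A(x_{i'})$, the $j$-th factors of $\nu_i$ and $\nu_{i'}$ share only the outcome $j\notin T$, and one of them gives it probability at most $1/2$. Their Hellinger affinity is then at most $1/\sqrt2<3/4$. Hence

$$\mathbb E\sum_{(T,T')}\sqrt{\nu_i\nu_{i'}}\le(1-\varepsilon s/4)^n\le\frac1{2J},$$

and $\mathbb E\Sigma\ge J/2-J/4=J/4$.

*Upper bound.* Consider the matrix with rows $i$, columns $T$ with $|T|\le m$, and entries

$$H_{i,T}=\prod_{j\in T}G_j(x_i)\Big/\prod_{j\le n}(1+|G_j(x_i)|).$$

The number $|H_{i,T}|$ is the probability of $T$ under $\nu_i$, so every row has $\ell_1$ norm at most one. The numerators are values of polynomials of degree at most $km$, so

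$$\operatorname{rank}H\le\binom{km+p}{p}\le(2ekm/p)^p .$$

Among the rows, choose a basis of the row space with maximal volume. By Cramer's rule every row is a combination of these rows with coefficients in $[-1,1]$. Thus $\sum_T\max_i|H_{i,T}|\le\operatorname{rank}H$. By Lemma 7, each $T$ occurs with at most $(8ekm/p)^p$ sets $T'$. Therefore $\Sigma\le(4ekm/p)^{2p}$.

Finally put $y=\ln(2J)/p$, so that $m/p\le10(1+y)/\varepsilon$. The two bounds give $y\le\ln8+2\ln(40ek/\varepsilon)+2\ln(1+y)$. Since $2\ln(1+y)\le y/2+2$, the lemma follows. $\square$

Put $v=q(1-q)$, $L=3\ln(1/v)>4$ and $V=p\ln(2k)$. Let $w_\tau(\mathbb X)$ be $u_\tau/(2L)$ clipped to $[-1,1]$.

**Lemma 11.** *Let $\psi$ be algebraic of degree $k$, let $\mathcal I\subseteq\mathcal T$ and let $S_\tau$ be independent uniform signs. For $\chi(w)=w$ or $\chi(w)=w^2$, and every $a>0$,*

$$\mathbb E\sup_{\mathbb X}\sum_{\tau\in\mathcal I}\big(S_\tau\chi(w_\tau)-aw_\tau^2\big)\le CV/a .$$

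*Proof.* *Step 1: threshold polynomials.* Write $u=\psi-\theta$. For all but at most two real $s$, we construct a polynomial $g_s$ of degree at most $k$ such that

$$g_s>1\iff u/s>1,\qquad\text{and}\qquad|g_s|\le3|u/s|\ \text{ whenever }|u|\le|s| .$$

If $\psi$ is a polynomial, take $g_s=u/s$. Otherwise $u=b_1-\sqrt f$ with $b_1=b_0-\theta$, and for $s\notin\{0,b_1\}$ there are three cases.

- If $s>b_1$, take $g_s=0$ for $s>0$ and $g_s=2$ for $s<0$.
- If $s<b_1$ and $b_1\ge0$, take $g_s=\frac{b_1^2-f}{s(2b_1-s)}=\frac{u(2b_1-u)}{s(2b_1-s)}$. The map $x\mapsto x(2b_1-x)$ increases on $(-\infty,b_1]$, and $0\le2b_1-u\le3(2b_1-s)$ when $|u|\le|s|$.
- If $s<b_1<0$, take $g_s=\frac f{(b_1-s)^2}=\big(\frac{|u|-|b_1|}{|s|-|b_1|}\big)^2$.

*Step 2: local covering numbers.* We may assume $\mathcal I\ne\emptyset$. Give $\mathcal I\times[-1,1]$ the probability measure $\mu$ that is uniform in $\tau$ and has density $|s|$ in $s$. Let $G_{(\tau,s)}(\mathbb X)$ be $g_{2Ls}^3$ evaluated at the vectors of $\tau$. It has degree at most $3k$ in $\mathbb X\in\mathbb R^p$.

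Up to a null set, $A(\mathbb X)$ consists of the pairs $(\tau,s)$ with $s$ between $0$ and $w_\tau$. With norms taken over $\mathcal I$, this gives

$$\mu(A(\mathbb X)\triangle A(\mathbb X'))\ge\frac{\|w(\mathbb X)-w(\mathbb X')\|^2}{4|\mathcal I|}.$$

Since $\int_{\mathbb R}\min\{1,27|w/s|^3\}\,|s|\,ds=27w^2$, we also have

$$\int\min\{1,|G_\omega(\mathbb X)|\}\,d\mu\le\frac{27\|w(\mathbb X)\|^2}{|\mathcal I|}.$$

Let $W_r$ consist of $0$ and the vectors $w(\mathbb X)$ of norm at most $r$. Apply Lemma 10 with scale $27r^2/|\mathcal I|$ and with $\varepsilon^2/108$ in place of $\varepsilon$. It gives $\ln N(W_r,\varepsilon r)\le Cp\ln(2k/\varepsilon)$ for all $r>0$ and $0<\varepsilon\le1$.

*Step 3: peeling.* Let $Z_w=\sum_{\tau\in\mathcal I} S_\tau\chi(w_\tau)$ and $r_j=2^j/a$ for $j\ge0$. The function $\chi$ is 2-Lipschitz on $[-1,1]$, so Lemma 8 applies. With probability at least $1-4e^{-y}$,

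$$\sup_{W_{r_j}}Z_w\le Cr_j(\sqrt V+\sqrt{y+j})\quad\text{for all }j .$$

If $j$ is minimal with $\|w\|\le r_j$, then $a\|w\|^2\ge(4^{j-1}-1)/a$. On the event above, therefore,

$$Z_w-a\|w\|^2\le\frac1a\max_j\big(C2^j(\sqrt V+\sqrt{y+j})-4^{j-1}+1\big)\le\frac{C(V+y)}a .$$

Integrating over $y$ proves the lemma. $\square$

*Proof of part 2.* Write $\ell(z,y)=(y-q)z-\kappa(z)$. Then $\kappa(0)=\kappa'(0)=0$ and $\kappa''(z)\ge ve^{-|z|}$. For $|z|\le L$ this gives

$$\kappa(z)\ge v(|z|-1+e^{-|z|})\ge\frac{vz^2}{2+|z|}\ge\frac{vz^2}{2L}.$$

Moving $z$ outward from $\pm L$ increases $\ell(z,y)$ by at most $\ln(1+e^{|\theta|-L})\le v^2\le Lv/4$, because $e^{|\theta|}\le1/v$. So in all cases

$$\ell(u_\tau/2,y)\le L\big((y-q)w_\tau-vw_\tau^2/4\big).$$

By Jensen's inequality we may replace $q$ by an independent copy $Y'_\tau$ of $Y_\tau$. The difference $Y_\tau-Y'_\tau$ has the law of $S_\tau B_\tau$, with independent $B_\tau\sim\text{Bernoulli}(2v)$. With sums taken over $\mathcal G^*$,

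$$
\frac{\mathbb E\Lambda}L\le\mathbb E\sup_{\mathbb X}\sum B_\tau\Big(S_\tau w_\tau-\frac{w_\tau^2}{16}\Big)+\frac1{16}\,\mathbb E\sup_{\mathbb X}\sum(B_\tau-4v)w_\tau^2 .
$$

The first term is at most $CV$ by Lemma 11, applied conditionally on $B$.

In the second term, Jensen's inequality lets us replace $4v$ by $2B'_\tau$, where $B'$ is an independent copy of $B$. We have

$$B_\tau-2B'_\tau\le\tfrac32(B_\tau-B'_\tau)-\tfrac12|B_\tau-B'_\tau| .$$

Given the set $\mathcal I=\{\tau:B_\tau\ne B'_\tau\}$, the differences on $\mathcal I$ are independent uniform signs. Lemma 11 with $\chi(w)=w^2$ and $a=1/3$ bounds this term by $CV$ as well. Hence $\mathbb E\Lambda\le CLV$. $\square$

## G PROOF OF THEOREM 6

We use a standard fact: the maximum of $m$ independent sums of $m$ uniform signs has mean at least $c_0\sqrt{m\ln m}$, for an absolute constant $c_0>0$. Put

$$m=\lfloor(c_0/4)\sqrt{n\ln n}\rfloor,\qquad B=\lceil\sqrt{m/\ln m}\,/c_0\rceil,\qquad\rho=1/B .$$

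For large $n$ we have $m\le B^3\le n$.

Let $\mathcal X$ consist of the *ordinary* points $\{\rho,2\rho,\dots,1\}^3$ and their translates by $(4,0,0)$, called *anchors*. For a table $H$ of signs, define

$$
\psi(\mathbf x_h,\mathbf x_r,\mathbf x_t)=\begin{cases}\rho H(\mathbf x_h,\mathbf x_t)&\text{if }\mathbf x_h\text{ is ordinary and }\mathbf x_t\text{ is an anchor},\\-2&\text{if both are anchors},\\0&\text{otherwise.}\end{cases}
$$

Distinct points are at least $\rho$ apart, and points of different kinds are at least $3$ apart. So Assumption 1 holds with $K=2$ and $D=6$.

Let $\mathcal G^*=\mathcal T$. Embedding all objects at ordinary points shows that $KL^*=0$. The variables $S_\tau=2Y_\tau-1$ are independent uniform signs, and

$$\Phi(\mathbb X):=\ln\frac{P_{\mathbb X}(\mathcal G)}{P(\mathcal G)}=\sum_\tau\big(S_\tau\psi_\tau/2-\ln\cosh(\psi_\tau/2)\big).$$

A triple joining two anchors contributes a number in $[-2,1]$.

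*The maximum of $\Phi$ is large.* Draw $H$ uniformly at random. Place $m$ fixed objects at distinct anchors, and let every other object take its best ordinary point. Since $\ln\cosh x\le x^2/2$,

$$
\mathbb E\max_{\mathbb X}\Phi\ge(n-m)\Big(\frac{\rho c_0}2\sqrt{m\ln m}-\frac{m\rho^2}8\Big)-2m^2\ge\Big(\frac3{16}-\frac18-o(1)\Big)c_0^2\,n\ln n .
$$

Fix a table $H$ for which $\mathbb E\max\Phi\ge c\,n\ln n$.

*A large value needs many anchors.* If $\mathbb X$ places $a$ objects at anchors, then $\Phi(\mathbb X)\le\rho\,U(\mathbb X)/2+a^2$, where $U(\mathbb X)$ is a sum of at most $na$ independent signs. There are at most $(2n)^n$ placements of the objects. Hoeffding's inequality and a union bound give a random variable $Z\ge0$ with $\mathbb EZ^2\le Cn\ln n$ and $U(\mathbb X)\le Z\sqrt{na}$ for all $\mathbb X$.

Let $\hat a$ be the number of objects that $\widehat{\mathbb X}$ places at anchors, and put $y=\mathbb E\hat a^2/(n\ln n)$. We have $\rho\le C\sqrt{\ln n}\,(n\ln n)^{-1/4}$, so the Cauchy-Schwarz inequality gives

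$$c\,n\ln n\le C\rho\,n\sqrt{\ln n}\,(\mathbb E\hat a^2)^{1/4}+\mathbb E\hat a^2\le(Cy^{1/4}+y)\,n\ln n .$$

Thus $y$ is bounded below by a positive absolute constant. Since $\sigma(-2)<1/8\le t$, all $\hat a^2$ triples joining two anchors are false negatives. Hence $\mathbb E|\mathcal F|\ge c\,n\ln n$. $\square$
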